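# The limits of robust equivariant estimation for sparsely sampled functional data

Claude

*Autonomous unpublished manuscript*

## Abstract

The trimmed estimators of Gervini (2012) are equivariant under unitary operators and can attain the optimal breakdown point, but they require densely sampled curves. This article shows that no other construction removes that requirement. Each curve is observed at $m$ independent uniform time points. If the space of curves contains the polynomials of degree $m$, then no translation and unitarily equivariant location functional on a contamination neighborhood of the Gaussian laws is identifiable. If it contains the polynomials of degree $2m$, we characterize the continuous equivariant functionals that are identifiable on laws of bounded support. Under the same condition we find the smallest maximum bias of an identifiable equivariant location functional. When the good curves lie within $\sigma$ of the center and a proportion $\varepsilon\le 1/3$ of outliers lies within $R$, with these three quantities known, this bias has order $\sigma+\varepsilon R/m$. The coefficient of $R$ is determined asymptotically. All results concern population functionals.

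*Key Words:* Breakdown Point; Identifiability; Longitudinal Data; Maximum Bias; Robust Statistics.

## 1 Introduction

In many longitudinal studies each subject is measured only a few times, and the times differ between subjects. The individual curves cannot be reconstructed from such data. Their mean and covariance function can nevertheless be estimated consistently by pooling the subjects (Yao et al. 2005). So the classical targets of Functional Data Analysis are the same for sparse and for dense samples.

Robust targets behave differently. Consider, for example, the trimmed mean and covariance of Gervini (2012), which downweight the curves that are far from most of the others. They are equivariant under translations and unitary operators, they are defined without moment conditions, and their breakdown point can be 50%. But they are computed from the distances between curves. Gervini points out that these distances are unavailable for sparse samples, so that other methods are needed. The question is whether any other method can keep the same properties.

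Several robust methods for sparse samples have been proposed. Gervini (2009) fits a reduced-rank $t$ model, and Boente and Salibián-Barrera (2021) use the conditional structure of elliptical processes. Kalogridis et al. (2026) apply a robust loss to the individual measurements; their estimators are equivariant under rigid motions of the domain, which is a much smaller group of transformations. Zhong et al. (2021) do estimate a unitarily equivariant operator, related to the spherical principal components of Locantore et al. (1999) and Gervini (2008), but their consistency theorem lets the number of points per curve grow. To our knowledge, it has not been shown that some concession of this kind is necessary.

We show that it is, and we measure its cost. With $m$ points per curve, and for a space of curves such as $\mathcal L^2[0,1]$, there are three results.

*(i)* No equivariant location functional defined on a contamination neighborhood of the Gaussian laws can be estimated consistently throughout that neighborhood. An equivariant scatter functional that can be so estimated loses the leading principal components under an arbitrarily small contamination.

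*(ii)* On laws of bounded support, a continuous equivariant functional is identifiable if and only if it depends only on the expected products of $m$ squared distances.

*(iii)* Against outliers of bounded size, the best identifiable equivariant location functional improves on the mean by a factor of order $m$ at most, and this order is attained.

The closest earlier results are multivariate. The mean is essentially the only affine equivariant estimator that can be computed coordinatewise (Obenchain 1971; Donoho 1982). Orthogonal equivariance also forces a low breakdown point under cellwise contamination (Raymaekers and Rousseeuw 2023), but there most of the cases may be contaminated, whereas here only a small proportion is. Whether a whole distribution is determined by a set of projections was studied by Bélisle et al. (1997) and Cuesta-Albertos et al. (2007), and we use their kind of Fourier argument. The new step is to show that equivariance spreads one failure of identifiability to nearly all features of the distribution.

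Section 2 gives the definitions, Section 3 the results, and Section 4 some examples. Proofs are in the Appendix.

## 2 Equivariant functionals and sparse samples

### 2.1 The sampling model

Let $\mathcal H$ be a closed subspace of $\mathcal L^2[0,1]$, of finite or infinite dimension. Closed balls are denoted by $B(c,r)$, and $\Pi_k$ is the space of polynomials of degree at most $k$.

Let $X$ be a random element of $\mathcal H$ with law $P$. Let $t_1,\dots,t_m$ be independent uniform times, independent of $X$. The data are independent copies of
$$(t_1,\dots,t_m,\;X(t_1),\dots,X(t_m)),$$
whose law we denote by $P^{(m)}$. Here $x(t)$ is any jointly measurable version of the evaluation map; the choice does not affect $P^{(m)}$.

The map $P\mapsto P^{(m)}$ extends linearly to finite signed measures. We call $\tau$ *invisible* if $\tau^{(m)}=0$. For instance, let $h_0,\dots,h_m$ be nonzero functions with disjoint supports, and consider the curves $\pm h_0\pm\dots\pm h_m$. The uniform law on those with an even number of minus signs and the uniform law on the others have an invisible difference, because any $m$ times miss one of the supports.

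Our first theorem needs only the following condition.

**(A)** *Some finite-dimensional subspace $V_0\subseteq\mathcal H$ carries two different laws $P$ and $Q$ with $P^{(m)}=Q^{(m)}$.*

The example above shows that (A) holds in $\mathcal L^2[0,1]$. We will see in Section 4.2 that it holds whenever $\Pi_m\subseteq\mathcal H$.

### 2.2 Identifiable and equivariant functionals

Let $T$ be a functional on a class of laws that is closed under translations and unitary operators (surjective linear isometries of $\mathcal H$). We call $T$ *identifiable* if $P^{(m)}=Q^{(m)}$ implies $T(P)=T(Q)$. This is necessary for the existence of an estimator that is consistent for $T$ throughout the class. Independent measurement errors can only lose information, so the negative results below also hold for noisy data.

We call $T$ *equivariant* if $T(\mathfrak UP)=\mathfrak U\cdot T(P)$ for every unitary $\mathfrak U$. Here $\mathfrak UP$ is the law of $\mathfrak UX$, and the dot is any action of the unitary group on the values of $T$. Two cases are of special interest:

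- A *location functional* takes values in $\mathcal H$, satisfies $T(\mathfrak UP)=\mathfrak UT(P)$, and is also translation equivariant.
- A *scatter functional* takes values in the bounded self-adjoint operators and satisfies $T(\mathfrak UP)=\mathfrak UT(P)\mathfrak U^*$.

Scale equivariance is not required.

The trimmed functionals of Gervini (2012) are our main example. Let $r_P(v)$ be the smallest radius of a ball centered at $v$ with probability at least $1/2$. Fix $0<\beta\le1/2$ and a bounded non-increasing function $g$ that is positive on $[0,1-\beta)$ and zero on $[1-\beta,1]$. Then $\mu_P$ and $\mathfrak C_P$ are the mean and covariance of $P$ reweighted by
$$w_P(v)=g\big(P\{r_P(X)<r_P(v)\}\big).$$
We use a strict inequality so that the total weight is positive even when there are ties.

These functionals are defined for every $P$, because
$$P\{B(c,\sigma)\}>1-\beta\quad\Longrightarrow\quad w_P=0\ \text{ outside }B(c,3\sigma).\tag{1}$$
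Indeed, $r_P\le2\sigma$ on $B(c,\sigma)$, so $w_P(v)>0$ requires $r_P(v)\le2\sigma$. In that case $B(v,2\sigma)$ must meet $B(c,\sigma)$.

## 3 Properties of identifiable functionals

### 3.1 Unrestricted outliers

For $0<\varepsilon<1$, let $\mathcal G_\varepsilon$ be the class of laws $(1-\varepsilon)G+\varepsilon Q$, where $G$ is Gaussian on $\mathcal H$ and $Q$ is arbitrary. A functional that is to tolerate a proportion $\varepsilon$ of outliers in Gaussian data must at least be defined on $\mathcal G_\varepsilon$.

On a subspace $V$ of dimension $d$, let $C_b$ be the Cauchy law with density proportional to $(1+\|x-b\|^2)^{-(d+1)/2}$. Convolution is denoted by $*$.

**Theorem 1.** *Assume (A), and let $T$ be an equivariant identifiable functional on $\mathcal G_\varepsilon$. Let $V\subseteq\mathcal H$ have finite dimension $d\ge\dim V_0$, let $W$ be a Gaussian law on $V^\perp$ (possibly degenerate), and let $0<\varepsilon_0<\varepsilon$. Then $T$ takes the same value at all the laws*
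$$P_{N,b}=\{(1-\varepsilon_0)N+\varepsilon_0C_b\}*W,\tag{2}$$
*where $b\in V$ and $N$ is a nondegenerate Gaussian law on $V$.*

So an arbitrarily small Cauchy contamination makes $T$ independent of the mean and covariance of $N$. No continuity of $T$ is assumed.

**Corollary 2.**

1. *Under (A), no location functional on $\mathcal G_\varepsilon$ is identifiable.*
2. *Under (A), let $G$ be Gaussian with at least $d\ge\dim V_0$ positive eigenvalues, and let $V$ be the span of its first $d$ principal components. There is a law $Q$ such that every identifiable scatter functional on $\mathcal G_\varepsilon$, evaluated at $(1-\varepsilon_0)G+\varepsilon_0Q$ for any $0<\varepsilon_0<\varepsilon$, acts on $V$ as a multiple of the identity.*
3. *If $\mathcal H$ is finite-dimensional, an identifiable location functional on $\mathcal G_\varepsilon$ exists if and only if $P\mapsto P^{(m)}$ is one-to-one on all laws on $\mathcal H$.*

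Part 3 says that, in finite dimensions, a design that identifies one equivariant center on $\mathcal G_\varepsilon$ already identifies everything. Note that equivariance is required at the contaminated laws too. The pointwise median, for example, is identifiable and is equivariant on the Gaussian laws themselves.

### 3.2 Laws of bounded support

The mean and the covariance escape Theorem 1 because they are undefined for Cauchy data. To see what else can be done without heavy tails, let $\mathcal B$ be the class of laws of bounded support, and define
$$M_P(v_1,\dots,v_m)=E_P\prod_{j=1}^m\|X-v_j\|^2,\qquad v_1,\dots,v_m\in\mathcal H .$$
This function is identifiable, since by Tonelli's theorem
$$M_P(v_1,\dots,v_m)=E\prod_{j=1}^m\{X(t_j)-v_j(t_j)\}^2.\tag{3}$$

We call a functional on $\mathcal B$ with values in a metric space *continuous* if $T(P_n)\to T(P)$ whenever $P_n\to P$ weakly with supports in a common ball.

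**Theorem 3.** *Suppose $\Pi_{2m}\subseteq\mathcal H$. A continuous equivariant functional on $\mathcal B$ is identifiable if and only if it depends on $P$ only through $M_P$.*

The data reveal the whole distribution of $X(t)$, including its quantiles. But a functional as in Theorem 3 can use only certain moments of degree at most $2m$.

For $m=1$, the function $M_P$ is equivalent to the pair $(EX,E\|X\|^2)$. If $EX=0$, then $X$ and $-X$ share this pair, so an identifiable continuous location functional must vanish at $P$. Hence, when $\Pi_2\subseteq\mathcal H$, the mean is the only continuous location functional on $\mathcal B$ that is identifiable from one point per curve.

### 3.3 Maximum bias

For $m>1$ the moments do offer some protection against outliers, and we can say how much. Fix $0<\varepsilon<1/2$ and $0<\sigma\le R$, and let
$$\mathcal N(c)=\big\{P:\ P\{B(c,\sigma)\}\ge1-\varepsilon,\ \ P\{B(c,R)\}=1\big\}.$$
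The smallest maximum bias is
$$b_m=\inf_T\ \sup_{c\in\mathcal H}\ \sup_{P\in\mathcal N(c)}\|T(P)-c\|,$$
where $T$ ranges over all identifiable location functionals on $\mathcal B$. These need not be continuous, and they may depend on $\varepsilon$, $\sigma$ and $R$.

**Theorem 4.** *Suppose $\Pi_{2m}\subseteq\mathcal H$, and put*
$$\theta=\arcsin\frac{\varepsilon}{1-\varepsilon},\qquad s=\sin\frac{\theta}{2m-1},\qquad K_\varepsilon=\frac{41}{(\pi/2-\theta)^2}.$$
*Then*
$$\max\Big\{\sigma,\ \frac{sR}{1+s}\Big\}\ \le\ b_m\ \le\ \frac{sR+K_\varepsilon\sigma}{1-s}.\tag{4}$$
*In particular, for $\varepsilon\le1/3$, $b_m$ lies between two positive absolute constants times $\sigma+\varepsilon R/m$. For fixed $\varepsilon$, if $m\to\infty$ and $m\sigma/R\to0$, then*
$$b_m\sim\frac{R}{2m}\arcsin\frac{\varepsilon}{1-\varepsilon}.$$

Thus, for fixed $m$, the bias grows linearly with the size of the outliers, as it does for the mean. A bias of order $\sigma$ requires on the order of $\varepsilon R/\sigma$ points per curve.

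The dependence on $R$ disappears if either requirement on $T$ is dropped.

- Without identifiability, (1) shows that $\mu_P$ with $\beta=1/2$ has bias at most $3\sigma$.
- Without unitary equivariance, one can use the pointwise median $a(t)$, projected onto $\mathcal H$. At each $t$, curves in $B(c,\sigma)$ of total probability at least $1/2-\varepsilon$ satisfy $|X(t)-c(t)|\ge|a(t)-c(t)|$. Integrating over $t$ gives $\|a-c\|^2\le\sigma^2/(1/2-\varepsilon)$.

The functional used for the upper bound in (4) shows that the lower bound is sharp. We do not study its estimation from finite samples.

## 4 Examples

### 4.1 Trimmed and spherical functionals

Assume (A). By Corollary 2, the trimmed mean $\mu_P$ is not identifiable on $\mathcal G_\varepsilon$, for any $\varepsilon$ and any trimming proportion. The same holds for the spatial median, taking the midpoint when it is not unique. Hence no method of imputing the missing interdistances can give an estimator that is consistent for $\mu_P$ throughout $\mathcal G_\varepsilon$.

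For the scatter functionals, use (2) with $W=\delta_0$, $b=0$, $d\ge2$ and $\varepsilon_0<\min(\varepsilon,\beta)$. First take $N=N(0,a^2I)$. Then $\mathfrak C_P\neq0$, because $P$ has a density on $V$. But (1) shows that $\mathfrak C_P\to0$ as $a\to0$. So $\mathfrak C_P$ is not constant on the family (2), and it is not identifiable.

Next let $N$ be centered and increasingly concentrated along a unit vector $e$. The operator $\mathfrak S$ that defines the spherical principal components has trace 1, and eventually $\langle\mathfrak Se,e\rangle>1/2$. So it is not a multiple of the identity on $V$, and it is not identifiable either.

### 4.2 Polynomial curves

Smoothness and low dimension do not remove the problem. Let $V\subseteq\mathcal H$ be finite-dimensional, and fix versions of its basis functions. For $\mathbf t=(t_1,\dots,t_m)$, let $E_{\mathbf t}\subseteq V$ be the span of the vectors that represent evaluation at $t_1,\dots,t_m$. By uniqueness of Fourier transforms, for a signed measure $\tau$ on $V$,
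$$\tau\text{ is invisible}\iff\hat\tau=0\text{ on }E_{\mathbf t}\text{ for almost every }\mathbf t.\tag{5}$$

Take $V=\Pi_m$. The polynomial $\omega_{\mathbf t}(t)=\prod_j(t-t_j)$ is orthogonal to $E_{\mathbf t}$ and has norm at most 1. If $\xi_0$ represents evaluation at the point 2, then $\langle\xi_0,\omega_{\mathbf t}\rangle\ge1$. So the open unit balls around $\pm\xi_0$ miss every $E_{\mathbf t}$.

A nonzero real Schwartz function whose Fourier transform is supported in these balls is therefore invisible. Its positive and negative parts, normalized, verify (A).

On the other hand, $k+1$ points determine a curve in $\Pi_k$. So, *for $\mathcal H=\Pi_k$, an identifiable location functional on $\mathcal G_\varepsilon$ exists if and only if $m\ge k+1$*. This is exactly when every individual curve can be recovered.

The degree $2m$ in Theorems 3 and 4 cannot be lowered either. Let $\mathcal H=\Pi_k$ with $k<2m$. A polynomial in $\Pi_k$ with $m$ double zeros vanishes. Hence the map that sends $(\mathbf a,\mathbf t)$ to the linear form $x\mapsto\sum_ja_jx(t_j)$ has full rank when the $t_j$ are distinct and the $a_j$ are nonzero. So $\bigcup_{\mathbf t}E_{\mathbf t}$ has nonempty interior.

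By (5) and continuity, the Fourier transform of an invisible measure vanishes on this union. If the measure has bounded support, its transform is analytic and must vanish identically. Thus every functional on $\mathcal B$ is identifiable, including $\mu_P$.

## Appendix: Proofs

### A.1 Chains of invisible changes

Call a finite signed measure $\tau$ a *move* if $\mathfrak U\tau$ is invisible for some unitary $\mathfrak U$. Moves have total mass zero. If $\tau$ is invisible and $W$ is a law, then $\tau*W$ is invisible by Fubini's theorem. Hence the convolution of a move with a law is a move.

Let $T$ be equivariant and identifiable. If $P$ and $Q$ are in its domain and $P-Q$ is a move, then $T(\mathfrak UP)=T(\mathfrak UQ)$ for some $\mathfrak U$, so $T(P)=T(Q)$.

A sum of moves need not be a move, and applying its terms one after another may produce negative mass. The next lemma avoids this by taking small steps. Connecting distributions by changes that preserve marginals is familiar from contingency tables (Diaconis and Sturmfels 1998).

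**Lemma 5.** *Let $Q_0,Q_1$ be laws with $Q_1-Q_0=\tau_1+\dots+\tau_k$, where the $\tau_i$ are moves. Suppose that a measure $\Lambda\ge0$ satisfies $\Lambda\le Q_0$, $\Lambda\le Q_1$, and $|\tau_i|\le A\Lambda$ for all $i$ and some constant $A$. Put $Q_u=(1-u)Q_0+uQ_1$. Let $T$ be equivariant and identifiable, with a domain that contains every law $Q\ll Q_0+Q_1$ satisfying $Q\ge Q_u-\Lambda$ for some $u\in[0,1]$. Then $T(Q_0)=T(Q_1)$.*

*Proof.* Take a positive integer $n\ge kA$. For $0\le l<n$ and $0\le i\le k$, let
$$Q_{l,i}=Q_{l/n}+(\tau_1+\dots+\tau_i)/n.$$
This measure has total mass 1, is absolutely continuous with respect to $Q_0+Q_1$, and dominates $Q_{l/n}-\Lambda\ge0$. So it is a law in the domain of $T$. Since $Q_{l,i}-Q_{l,i-1}$ is a move, $T$ takes the same value at $Q_{l,0}=Q_{l/n}$ and at $Q_{l,k}=Q_{(l+1)/n}$. This holds for every $l$. ∎

### A.2 Proof of Theorem 1

*Step 1: an unobserved cone.* Choose $V_1\supseteq V_0$ of dimension $d$. By (A), there is a nonzero invisible $\tau$ on $V_1$. The set
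$$\Gamma=\{a\xi:\ a\ne0,\ \xi\in V_1,\ \hat\tau(\xi)\ne0\}$$
is a nonempty open symmetric cone that does not contain 0. Each $E_{\mathbf t}$ is a subspace, so (5) shows that $\Gamma$ misses almost every $E_{\mathbf t}$. By (5) again, any signed measure on $V_1$ whose Fourier transform vanishes outside $\Gamma$ is invisible.

By compactness, the unit sphere of $V$ is covered by finitely many cones $\mathfrak U_i^{-1}\Gamma$, where each $\mathfrak U_i$ is unitary and maps $V$ onto $V_1$. Take an even smooth partition of unity $\{\chi_i\}$ on the sphere, subordinate to this cover. Extend the $\chi_i$ to $V\setminus\{0\}$ as homogeneous functions of degree zero.

*Step 2: decomposition into moves.* Given $(N,b)$ and $(N',b')$, let
$$\nu=(1-\varepsilon_0)(N'-N)+\varepsilon_0(C_{b'}-C_b).$$
Its Fourier transform is
$$\hat\nu(\xi)=(1-\varepsilon_0)\{\hat N'(\xi)-\hat N(\xi)\}+\varepsilon_0e^{-\|\xi\|}\{e^{i\langle b',\xi\rangle}-e^{i\langle b,\xi\rangle}\}.$$
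Both expressions in braces are smooth and vanish at 0. Therefore $\varphi_i=\chi_i\hat\nu$ satisfies, for every multi-index $\gamma$,
$$|\partial^\gamma\varphi_i(\xi)|\le A_\gamma\|\xi\|^{1-|\gamma|}e^{-\|\xi\|/2},\qquad\xi\ne0.$$

Let $f_i$ be the inverse Fourier transform of $\varphi_i$. It is bounded because $\varphi_i$ is integrable, and real because $\chi_i$ is even. Split $\varphi_i$ by a smooth dyadic partition into pieces supported where $\|\xi\|\asymp2^j$, $j\in\mathbb Z$. Integrating by parts $d+2$ times bounds the inverse transform of the $j$th piece by a constant times
$$2^{j(d+1)}(1+2^j\|x\|)^{-d-2}.$$
The sum over $j$ is $O(\|x\|^{-d-1})$. Hence
$$|f_i(x)|\le A'(1+\|x\|)^{-d-1}.\tag{6}$$

So $\tau_i=f_i\,dx$ is a finite signed measure, and $\nu=\sum_i\tau_i$. By Step 1, each $\tau_i$ is a move.

*Step 3: staying in $\mathcal G_\varepsilon$.* We apply Lemma 5 to $Q_0=P_{N,b}$ and $Q_1=P_{N',b'}$, with the moves $\tau_i*W$ and with
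$$\Lambda=\varepsilon_0\min(C_b,C_{b'})*W.$$
The bound $|\tau_i*W|\le A\Lambda$ follows from (6). It remains to check the condition on the domain.

Let $p,p'$ be the densities of $N,N'$. Then
$$(1-u)p+up'\ \ge\ p^{1-u}p'^{\,u}=c_up_u,$$
where $p_u$ is the density of a Gaussian law $N_u$ and $c_u\ge\int\min(p,p')$. Consequently
$$Q_u-\Lambda\ge(1-\varepsilon_0)c_u\,N_u*W.$$
If $N'$ is close enough to $N$, then $(1-\varepsilon_0)c_u\ge1-\varepsilon$ for all $u$. Every law that dominates $Q_u-\Lambda$ then belongs to $\mathcal G_\varepsilon$, and Lemma 5 applies.

Thus $T(P_{N,b})$ is a locally constant function of $b$ and of the mean and covariance of $N$. This parameter space is connected, so the function is constant. ∎

### A.3 Proof of Corollary 2

For part 1, translation by a nonzero $v\in V$ maps the family (2) into itself. A location functional changes by $v$, which contradicts Theorem 1.

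For part 2, write $G=N*W$ with $N$ on $V$ and $W$ on $V^\perp$, and take $Q=C_0*W$. By Theorem 1 we may replace $N$ by the standard Gaussian law on $V$. The resulting law is invariant under every orthogonal map of $V$, extended by the identity on $V^\perp$. So the scatter operator commutes with all these maps. It therefore preserves $V$ and is scalar there.

For part 3, if the map is not one-to-one, then (A) holds and part 1 applies. If it is one-to-one, then $\mu_P$ is identifiable. ∎

### A.4 Laws with the same moments

The functions $\|x-v\|^2$ span the space of functions $a+\langle b,x\rangle+c\|x\|^2$. So their $m$-fold products span
$$\mathcal L_m=\operatorname{span}\big\{\|x\|^{2j}\langle b_1,x\rangle\cdots\langle b_k,x\rangle:\ j+k\le m\big\}.$$
Thus $M_P=M_Q$ if and only if $P-Q$ annihilates $\mathcal L_m$. This space is invariant under translations, dilations and unitary operators.

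**Lemma 6.** *Suppose $\Pi_{2m}\subseteq\mathcal H$. Let $V\subseteq\mathcal H$ have finite dimension $d\ge2m+1$, and let $K\subset V$ be compact and convex with $0\in K$. Let $P,Q$ be laws on $K$ with $M_P=M_Q$. Let $\kappa$ be a $C^\infty$ probability density on $V$ supported in $B(0,\eta)$, and let $\Lambda$ be the uniform law on the closed $\eta$-neighborhood $K_\eta$ of $K$ in $V$. Then, for every $0<a<1$ and every equivariant identifiable $T$ on $\mathcal B$,*
$$T\{(1-a)P*\kappa+a\Lambda\}=T\{(1-a)Q*\kappa+a\Lambda\}.$$

*Proof.* By Lemma 5, applied with $a\Lambda$, it suffices to write $(P-Q)*\kappa$ as a finite sum of moves with bounded densities supported in $K_\eta$. Unitary operators preserve moves, so we may assume that $\Pi_{2m}\subseteq V$.

*Step 1: an invisible differential operator.* For $\xi\in V$, define the Hankel determinant
$$q(\xi)=\det\big(\langle\xi,t^{i+j}\rangle\big)_{i,j=0}^m .$$
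The linear forms $\langle\xi,t^k\rangle$, $0\le k\le2m$, are independent. So $q$ is a nonzero homogeneous polynomial of degree $m+1$.

On $E_{\mathbf t}$ the matrix is a sum of $m$ matrices of rank at most one, so $q$ vanishes there. By (5), $q(\partial)f$ is invisible for every $f\in C_c^\infty(V)$.

Let $J$ be the ideal generated by the polynomials $q\circ U$, with $U$ orthogonal on $V$. For $p\in J$, it follows that $p(\partial)f$ is a finite sum of moves with smooth densities supported in the support of $f$.

*Step 2: the ideal $J$.* Let $\mathcal Y_k$ be the space of homogeneous harmonic polynomials of degree $k$ on $V$. We use two classical facts, valid for $d\ge3$ (Vilenkin 1968, ch. IX):

- The homogeneous polynomials of degree $n$ are the direct sum of the spaces $\|x\|^{2j}\mathcal Y_{n-2j}$.
- These summands are irreducible and pairwise inequivalent under the orthogonal group. Hence every invariant subspace is a sum of some of them.

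Choose $w\in V$ with $\langle w,1\rangle=1$ and $\langle w,t^k\rangle=0$ for $1\le k\le2m$. Moving in the direction $w$ changes only one entry of the Hankel matrix, so $q$ is affine on every line parallel to $w$. Hence $q$ is not divisible by $\|\xi\|^2$. Its component in $\mathcal Y_{m+1}$ is therefore nonzero, and so $\mathcal Y_{m+1}\subseteq J$.

Give the polynomials the invariant inner product $[p,f]=(p(\partial)f)(0)$. If $f\perp J$ and $p\in J$, then $[r,p(\partial)f]=[rp,f]=0$ for every polynomial $r$. So $p(\partial)f=0$.

Each homogeneous part of $J^\perp$ is a sum of spaces $\|x\|^{2j}\mathcal Y_k$. Suppose that a given such space occurs, and put $z=x_1+ix_2$ in orthonormal coordinates. The real and imaginary parts of $z^k$ and of $\bar z^{\,m+1}$ are harmonic, so
$$(\partial_1-i\partial_2)^{m+1}\big\{(z\bar z+x_3^2+\dots+x_d^2)^jz^k\big\}=0.$$
The operator is $(2\,\partial/\partial z)^{m+1}$, and the polynomial has degree $j+k$ in $z$. Hence $j+k\le m$. This proves that $J^\perp\subseteq\mathcal L_m$, where $\mathcal L_m$ is now restricted to $V$.

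Taking orthogonal complements in each degree, we conclude that *every homogeneous polynomial orthogonal to $\mathcal L_m$ belongs to $J$*. This includes all monomials of degree $2m+1$.

*Step 3: Taylor expansion.* Put $\nu=P-Q$. Expand $\kappa(x-y)$ about $y=0$ to order $2m$, with integral remainder, and integrate against $\nu(dy)$. This gives
$$\nu*\kappa=\sum_{n=0}^{2m}\frac{(-1)^n}{n!}\,p_n(\partial)\kappa+\sum_{|\gamma|=2m+1}\partial^\gamma f_\gamma,\qquad p_n(\xi)=\int\langle y,\xi\rangle^n\,\nu(dy).$$
Here $f_\gamma(x)$ is a constant multiple of
$$\int\!\!\int_0^1(1-u)^{2m}y^\gamma\kappa(x-uy)\,du\,\nu(dy),$$
which is smooth and supported in $K_\eta$.

If $f\in\mathcal L_m$ is homogeneous of degree $n$, then $[p_n,f]=n!\int f\,d\nu=0$. Since $\mathcal L_m$ is spanned by homogeneous polynomials, Step 2 gives $p_n\in J$. Step 1 now applies to every term of the expansion. ∎

### A.5 Proof of Theorem 3

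Sufficiency follows from (3). For necessity, let $T$ be identifiable and let $M_P=M_Q$.

Suppose first that $P$ and $Q$ are supported in a finite-dimensional subspace. Enlarge it, if necessary, to dimension at least $2m+1$. Apply Lemma 6 and let $a,\eta\to0$. Continuity gives $T(P)=T(Q)$.

Otherwise $\mathcal H$ is infinite-dimensional. Take an orthonormal basis $\{e_k\}$ and a fair random sign $\zeta$ independent of $X$, and put
$$X_n=\sum_{k\le n}\langle X,e_k\rangle e_k+\zeta\Big(\|X\|^2-\sum_{k\le n}\langle X,e_k\rangle^2\Big)^{1/2}e_{n+1}.$$
Let $P_n$ and $Q_n$ be the laws of $X_n$ under $P$ and $Q$.

Consider a polynomial $\|x\|^{2j}x_1^{\gamma_1}\cdots x_{n+1}^{\gamma_{n+1}}$ with $j+|\gamma|\le m$. If $\gamma_{n+1}$ is odd, its expectation is zero under both $P_n$ and $Q_n$. If $\gamma_{n+1}$ is even, its value at $X_n$ is a function of $X$ that belongs to $\mathcal L_m$. Hence $M_{P_n}=M_{Q_n}$, and the first case gives $T(P_n)=T(Q_n)$.

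Finally, $\|X_n\|=\|X\|$ and $X_n\to X$. Continuity gives $T(P)=T(Q)$. ∎

### A.6 Proof of Theorem 4

Put $\ell=2m-1$ and $h(r)=\sin(\ell\arcsin r)$. Up to sign, $h$ is the Chebyshev polynomial of degree $\ell$. It is odd, $|h|\le1$ on $[-1,1]$, and $h(s)=\varepsilon/(1-\varepsilon)$. The use of such polynomials in moment-matching arguments is standard (see e.g. Tian et al. 2017).

**Lower bound.** Let $e$ be a unit vector. The point mass at 0 belongs to both $\mathcal N(\sigma e)$ and $\mathcal N(-\sigma e)$, so $b_m\ge\sigma$.

For the other bound, let $x_k=\sin\{(2k-1)\pi/(2\ell)\}$ for $k=1,\dots,m$. Then $0<s<x_1<\dots<x_m=1$ and $h(x_k)=(-1)^{k-1}$. By Lagrange interpolation, every odd polynomial $p$ of degree at most $\ell$ satisfies
$$p(s)=\sum_{k=1}^ma_kp(x_k),\qquad a_k=\frac{s}{x_k}\prod_{j\ne k}\frac{s^2-x_j^2}{x_k^2-x_j^2}.$$
The sign of $a_k$ is $(-1)^{k-1}$. Taking $p=h$ gives $\sum_k|a_k|=\varepsilon/(1-\varepsilon)$. Therefore
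$$(1-\varepsilon)\Big\{\delta_s+\sum_{k=1}^m|a_k|\,\delta_{(-1)^kx_k}\Big\}\tag{7}$$
is a probability law on $[-1,1]$, and its odd moments up to order $\ell$ vanish.

Take $0<\varepsilon'<\varepsilon$, and let $s'$ be the corresponding value of $s$. Let $Z$ have the law (7) constructed with $\varepsilon'$. Take $0<\eta<\sigma$ and put $L=(R-\eta)/(1+s')$.

Let $P$ and $Q$ be the laws of $LZe$ and $-LZe$. The variables $Z$ and $-Z$ have the same moments up to order $2m$, so $M_P=M_Q$. Apply Lemma 6 in a subspace containing $e$, with $K$ the segment $[-Le,Le]$ and with $a$ so small that $(1-a)(1-\varepsilon')\ge1-\varepsilon$.

The two resulting laws belong to $\mathcal N(Ls'e)$ and $\mathcal N(-Ls'e)$, and $T$ takes the same value at both. So the maximum bias of $T$ is at least $Ls'$. Letting $\varepsilon'\to\varepsilon$ and $\eta\to0$ gives $b_m\ge sR/(1+s)$.

**Upper bound.** For $m=1$, the mean has bias at most $\sigma+\varepsilon R$, which implies the bound. So let $m\ge2$.

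Define the set of centers compatible with the moments of $P$:
$$F(P)=\{c:\ M_Q=M_P\text{ for some }Q\in\mathcal N(c)\}.$$
Since $M_P$ determines the mean, $F(P)\subseteq B(E_PX,R)$. If $F(P)$ is empty, let $T(P)=E_PX$. Otherwise, let $T(P)$ be the center of the smallest ball containing $F(P)$; in a Hilbert space this ball exists and is unique. Then $T$ is an identifiable location functional.

If $P\in\mathcal N(c)$, then $c\in F(P)$. So it suffices to bound the radius $\rho$ of this ball. Write $z=T(P)$. We may assume $\rho>K_\varepsilon\sigma$, since otherwise (4) holds. In particular, $\sigma<\rho/2$.

*Step 1: a constraint on $\rho$.* We claim that, for $0<\vartheta\le\pi/2$,
$$\sin(\vartheta/\ell)\le\frac{\rho}{R+\rho}\quad\Longrightarrow\quad\sin\vartheta\le\sin\theta+\frac{2\vartheta\sigma}{\rho}.\tag{8}$$

Assume the left side, and put $L=\rho/\sin(\vartheta/\ell)$. Then $L\ge R+\rho$. Also $(\rho+\sigma)/L\le3/4$, because $\ell\ge3$. Define
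$$\psi(y)=\frac{h(\|y\|)}{\|y\|}\,y,\qquad\Psi=E_P\,\psi\Big(\frac{X-z}{L}\Big).$$
The ratio $h(\|y\|)/\|y\|$ is a polynomial of degree $m-1$ in $\|y\|^2$. So the coordinates of $\psi\{(x-z)/L\}$ belong to $\mathcal L_m$. Hence $\Psi$ is unchanged if $P$ is replaced by any $Q$ with $M_Q=M_P$.

On the unit ball, $\|\psi\|\le1$. At radius $r$, the derivative of $\psi$ is self-adjoint with eigenvalues $h'(r)$ and $h(r)/r$. Both are at most $\ell/\sqrt{1-r^2}$ in absolute value. So $\psi$ is $2\ell$-Lipschitz on $B(0,3/4)$.

Let $c\in F(P)$ with $c\ne z$, and compute $\Psi$ under a corresponding $Q\in\mathcal N(c)$. This law is supported in $B(z,L)$. Separating a part of mass $1-\varepsilon$ in $B(c,\sigma)$ from the rest gives
$$\Big\langle\Psi,\frac{c-z}{\|c-z\|}\Big\rangle\ge(1-\varepsilon)\Big\{h\Big(\frac{\|c-z\|}{L}\Big)-\frac{2\ell\sigma}{L}\Big\}-\varepsilon.\tag{9}$$

Now $h(\rho/L)=\sin\vartheta$ and $\ell/L\le\vartheta/\rho$. Suppose the right side of (8) fails. Then (9) gives an $\eta>0$ such that $\langle\Psi,c-z\rangle\ge\eta$ for all $c\in F(P)$ with $\|c-z\|\ge\rho-\eta$. For these $c$ and for $u>0$,
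$$\|c-z-u\Psi\|^2\le\rho^2-2u\eta+u^2\|\Psi\|^2.$$
For the other $c\in F(P)$, we have $\|c-z-u\Psi\|\le\rho-\eta+u\|\Psi\|$. So for small $u$, a ball of radius less than $\rho$ contains $F(P)$. This contradiction proves (8).

*Step 2: choice of $\vartheta$.* Put
$$\Delta=\frac\pi2-\theta,\qquad\lambda=\frac{13\sigma}{\Delta\rho},\qquad\vartheta=(1+\lambda)\theta.$$
Since $\rho>41\sigma/\Delta^2$, we have $\lambda<\Delta/\pi\le1/2$. Hence $\vartheta\le\theta+\Delta/2<\pi/2$, and
$$\sin\vartheta-\sin\theta\ \ge\ \lambda\theta\sin\frac\Delta2\ \ge\ \frac{\lambda\theta\Delta}{\pi}=\frac{13\,\theta\sigma}{\pi\rho}\ >\ \frac{2\vartheta\sigma}{\rho}.$$
So the right side of (8) fails, and therefore so does the left side. By concavity of the sine,
$$\frac{\rho}{R+\rho}<\sin\frac\vartheta\ell\le(1+\lambda)s.$$
It follows that $(1-\lambda)\rho\le s(R+\rho)$, that is,
$$(1-s)\rho\le sR+\frac{13\sigma}{\Delta}\le sR+K_\varepsilon\sigma.$$
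This proves (4).

For $\varepsilon\le1/3$ we have $s\le1/2$, $K_\varepsilon\le41$ and $s\asymp\varepsilon/m$. For fixed $\varepsilon$ we have $s\sim\theta/(2m)$ as $m\to\infty$. These facts give the remaining statements. ∎
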